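# Multiplier Methods with One Newton Step per Update: Polynomial Bounds for Convex Quadratic and Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplier methods for minimizing a convex function under $m$ convex quadratic constraints. The multipliers are updated after every Newton step, and the penalty parameters follow an explicit rule. The Newton model keeps the objective exact, so a step is one linear system when the objective is quadratic. We assume that a dual solution exists, and start at a minimizer of the Lagrangian for positive multipliers. If these dominate a dual solution, every convex nondecreasing penalty function that is smooth with positive slope and curvature at the origin gives relative accuracy $\epsilon$ in $O(m\ln^2(2m/\epsilon))$ steps. This covers the quadratic, cubic, exponential and Carroll penalties. Kiwiel's shifted logarithmic barrier method needs only $O(\sqrt m\ln(2m/\epsilon))$ steps. With a slightly modified update, the starting multipliers enter this bound only through the logarithm. Under a dual error bound, a log-quadratic variant attains the square-root bound with penalty coefficients bounded independently of $\epsilon$. All but the last result extend to linear matrix inequalities.

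**Key words.** Convex programming, multiplier methods, shifted barriers, Bregman distances, Newton's method, polynomial complexity.

## 1 Introduction

This paper concerns the convex program

$$f_*=\inf\{f(x): g_i(x)\le 0,\ i=1{:}m\},\tag{1.1}$$

where $f$ is closed proper convex on $\mathbb R^n$ and each $g_i$ is finite and convex. Let $L(x,\pi)=f(x)+\langle\pi,g(x)\rangle$, $d(\pi)=\inf_xL(x,\pi)$ and $d_*=\sup_{\pi\ge0}d(\pi)\le f_*$.

The quadratic multiplier method [Hes69, Pow69] is the proximal point algorithm applied to $d$ [Roc76]. Bregman distances lead to nonquadratic methods [Eck93, Teb92]. Kiwiel [Kiw95] admitted kernels that are infinite on the boundary of their domains. From Burg's entropy he obtained the *shifted logarithmic barrier method* [Kiw95, Ex. 7.11]

$$x^{k+1}\approx\arg\min\Big\{c_kf-\sum_i\ln(1-c_k\pi_i^kg_i)\Big\},\qquad \pi_i^{k+1}=\frac{\pi_i^k}{1-c_k\pi_i^kg_i(x^{k+1})}.\tag{1.2}$$

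Two hopes motivate such methods (cf. [Kiw95, §1 and Rem. 7.6]). A smooth augmented Lagrangian should be cheap to minimize, and the multipliers should make large penalties unnecessary. The theorems of [Kiw95] establish convergence, but do not count the work spent on minimization.

We count that work. For a penalty function $\phi$, we take *one* full Newton step on $c_kf+\sum_i\phi(c_k\pi_i^kg_i)$, update the multipliers, and set

$$c_{k+1}=\min\Big\{2c_k,\ \theta\Big/\Big(\sum_i[\pi_i^{k+1}g_i(x^{k+1})]^2\Big)^{1/2}\Big\}$$

for a small $\theta>0$. There is no inner loop or line search, and the iterates need not be feasible.

Suppose the $g_i$ are quadratic, $d$ has a maximizer $\pi^*$, and $x^1$ minimizes $L(\cdot,\pi^1)$ for some $\pi^1>0$. If $f$ is not quadratic, we keep it exact in the Newton model and assume that the $g_i$ have no common direction of constancy. Put $\mu=m+\sum_i\pi_i^*/\pi_i^1$, so that $\mu\le2m$ if $\pi^1\ge\pi^*$. Let $\ell_\epsilon=\ln(2\mu\Gamma/\epsilon)$, where $\Gamma\ge\epsilon$ measures the initial error. Theorem 7.3 bounds the number of steps after which a weighted average of the iterates is an $\epsilon$-solution.

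- For every $\phi$ in the class of §2, with its classical update and $\theta$ chosen from the iteration budget, $O(\mu\ell_\epsilon^2)$ steps suffice.
- With the update in (1.2) and constant $\theta$, $O(\sqrt\mu\,\ell_\epsilon)$ steps suffice.
- If that update is multiplied by $1+\theta^2/\sqrt m$, then $O(\sqrt m\,\ell_\epsilon)$ steps suffice, however small $\pi^1$ is.
- If $d$ falls off quadratically from a polyhedral solution set, a log-quadratic variant needs $O(\sqrt\mu\,\ell_\epsilon)$ steps with its penalty coefficients capped at any sufficiently large constant. This covers all feasible strictly convex quadratic programs.

For the update in (1.2) we also obtain a dual warm-start bound that does not involve $m$ (Remark 4.4).

Penalty parameters that depend on the multipliers appear in [Ber82, BTZ97, TsB93]. The form $\phi(c\pi_ig_i)/c$ is that of [GoC03, MaG08], where convergence and the link with Dikin's ellipsoids [Dik67] are studied. First-order implementations of multiplier methods have bounds polynomial in $1/\epsilon$ [LaM16]. Newton implementations are analyzed under regularity conditions at the solution in [Pol92]. Laude [Lau26] chooses proximal stepsizes that keep Newton's method in its region of fast convergence, as we do; his joint complexity bounds use metric subregularity. De Marchi, Malitsky and Taylor [DMT26] treat Bregman proximal minimization with barrier kernels and report a complexity slightly worse than that of interior-point methods. The hybrid interior-point multiplier method of [PoG21] has an $O(n^4\ln(1/\epsilon))$ bound for quadratic programs.

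The order $\sqrt m\ln(1/\epsilon)$ is that of short-step barrier methods [NeN94], and we do not improve on it in the worst case. For linear programs, Freund [Fre91] gave a polynomial method that scales a fixed shift vector to zero. With nonlinear constraints the iterates of (1.2) need not follow such a path. We know of no earlier polynomial bound, free of regularity constants, for the iterations of Examples 2.2 in this setting.

Our analysis uses no central path. It combines a computable increasing lower bound on $d_*$ with the Bregman estimate of [ChT93] and [Kiw95, Lem. 4.1]. Three further devices are borrowed: counting steps by the Cauchy–Schwarz inequality [DvN18, NeN08], moving the comparison point into the interior (see [DMT26, §3.2]), and shortening steps so that second-order errors cannot accumulate [MAR90].

Section 2 defines the penalty functions and §3 the method. Rates for general convex programs are derived in §§4–6 under two accuracy conditions. In §7 we show that one Newton step meets these conditions and state the complexity bounds. Section 8 treats matrix inequalities and the limits of the results. One technical proof is deferred to the Appendix.

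We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Products, quotients, inequalities and scalar functions act on vectors componentwise, and $\theta/0=\infty$.

## 2 Penalty functions

**Definition 2.1.** Let $K\ge2$. We write $\phi\in\Phi_K$ if $\phi:\mathbb R\to(-\infty,\infty]$ is convex, nondecreasing and twice continuously differentiable on $(-1/K,1/K)$, with

$$\phi(0)=0,\qquad\phi'(0)=1,\qquad|\phi''(t)-1|\le K|t|\quad\text{for }|t|<1/K.$$

We call $\chi$ an *update function* if $|\chi(t)-1-t|\le Kt^2$ for $|t|<1/K$.

A convex nondecreasing function that is $C^3$ near $0$, with positive first and second derivatives there, belongs to some $\Phi_K$ after rescaling and subtracting a constant. For $\phi\in\Phi_K$ we have $|\phi'(t)-1-t|\le Kt^2/2$. Thus the *classical update* $\chi=\phi'$ is an update function. So is the *logarithmic update* $\chi(t)=1/(1-t)$.

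**Examples 2.2.** Each method in [Kiw95, Exs. 7.9–7.12] comes from a scalar kernel $\psi$. Give constraint $i$ its own parameter $c_{ki}=c_k(\pi_i^k)^2\psi''(\pi_i^k)$. Up to a constant, its penalty term becomes $\phi(c_k\pi_i^kg_i)/c_k$, and its update becomes $\pi_i^k\phi'(c_k\pi_i^kg_i)$, with the following $\phi\in\Phi_4$.

| Method | $c_{ki}/c_k$ | $\phi(t)$ |
|---|---|---|
| quadratic | $(\pi_i^k)^2$ | $\frac12(\max\{0,1+t\}^2-1)$ |
| cubic | $\frac12(\pi_i^k)^{3/2}$ | $\frac23(\max\{0,1+t/2\}^3-1)$ |
| exponential | $\pi_i^k$ | $\exp(t)-1$ |
| shifted Carroll | $\frac12(\pi_i^k)^{1/2}$ | $2t/(2-t)$ for $t<2$ |
| shifted logarithmic | $1$ | $-\ln(1-t)$ for $t<1$ |

From now on we fix $\phi\in\Phi_K$, an update function $\chi$, and

$$0<\theta\le\theta_0:=1/(1000K).\tag{2.1}$$

We measure how far $\chi$ falls below the logarithmic update by

$$\omega(t)=1/\chi(t)-1+t,\qquad\zeta=2\sup_{|t|\le3\theta}\omega(t).$$

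The logarithmic update has $\zeta=0$.

**Lemma 2.3.** *We have $\omega(t)\le1.6Kt^2$ for $|t|\le3\theta$, and hence $0\le\zeta\le30K\theta^2$.*

*Proof.* Note that $\omega(0)=0$ and $\chi(t)\omega(t)=t^2-(1-t)(\chi(t)-1-t)\le1.51Kt^2$, while $\chi(t)\ge0.99$. □

## 3 The multiplier method

The following assumption is in force throughout.

**Assumption 3.1.** (i) $d_*<\infty$. (ii) $\pi^1>0$, $x^1\in\operatorname{Arg\,min}L(\cdot,\pi^1)$ and $g(x^1)\ne0$.

If $g(x^1)=0$, then $x^1$ already solves (1.1). Define

$$\Gamma=d_*-d(\pi^1)+|\pi^1g(x^1)|,\qquad\operatorname{err}(x)=\max\{f(x)-d_*,\ \max_i\pi_i^1g_i(x)\}.$$

When $d$ has a maximizer $\pi^*\ge0$, we fix one and put $\mu=m+\sum_i\pi_i^*/\pi_i^1$.

Iteration $k$ starts with $x^k\in\operatorname{dom}f$, $\pi^k>0$, $c_k>0$ and a *scale vector* $0<s^k\le\pi^k$. It finds an approximate minimizer $x^{k+1}\in\operatorname{dom}f$ of $c_kf+P_k$, where

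$$P_k(x)=c_k\langle\pi^k-s^k,g(x)\rangle+\sum_i\phi(c_ks_i^kg_i(x)).\tag{3.1}$$

We call $c_k(s_i^k)^2$ the *penalty coefficients*. They are the second derivatives of $P_k/c_k$ with respect to the constraint values at $g=0$. Let

$$t^k=c_ks^kg(x^k),\qquad u^k=c_ks^kg(x^{k+1}).$$

The multipliers and scales follow one of two rules.

**Rule A** (parameter $0\le\eta\le\theta^2/\sqrt m$). Take $s^k=\pi^k$ and $\pi^{k+1}=(1+\eta)\pi^k\chi(u^k)$.

**Rule B** (parameter $\rho>0$). Let $\lambda_1=c_1/\rho$, $\lambda_{k+1}=\lambda_k+c_k/\rho$ and $s^k=((\pi^k)^{-2}+\lambda_k\mathbf 1)^{-1/2}$. Take for $\pi^{k+1}$ the unique positive solution of

$$1/\pi^k-1/\pi^{k+1}+\lambda_k(\pi^{k+1}-\pi^k)=c_kg(x^{k+1}).\tag{3.2}$$

Rule A with $\eta=0$ and $\chi=\phi'$ gives the methods of Examples 2.2. Equation (3.2) is the update of [Kiw95, Ex. 7.8] for the kernel $-\ln t+\lambda_kt^2/2$. Under either rule,

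$$c_1=\theta/|\pi^1g(x^1)|,\qquad c_{k+1}=\min\{2c_k,\ \theta/|s^{k+1}g(x^{k+1})|\},\tag{3.3}$$

so $|t^k|\le\theta$ for all $k$. The two *accuracy conditions* are that, for each $k$,

$$|u^k|\le3\theta,\tag{3.4}$$

and that some $y^k$, which need not be computed, satisfies

$$|(y^k-\pi^k)/s^k|\le\theta/20,\qquad c_k[L(x^k,\pi^k)-d(y^k)]\le\theta^2/10.\tag{3.5}$$

Note that $0<y^k\le2\pi^k$. Put $\nu^k=(\pi^{k+1}-\pi^k)/s^k$ and $q^k=\pi^{k+1}/\pi^k$.

**Lemma 3.2.** *Under Rule B, $\lambda_{k+1}\le2\lambda_k$ and $c_k(s_i^k)^2\le\rho$ for all $i,k$. Under either rule, (3.4) implies*

$$|\nu^k-u^k|\le10K\theta^2\le\theta/100,\qquad|q^k-\mathbf 1|\le|\nu^k|\le3.01\theta,\qquad s^k/2\le s^{k+1}\le1.01s^k.\tag{3.6}$$

*Proof.* Under Rule A, $\nu^k-u^k=\chi(u^k)-\mathbf 1-u^k+\eta\chi(u^k)$ has norm at most $9K\theta^2+1.01\theta^2$. The rest follows from $s^{k+1}/s^k=q^k=\mathbf 1+\nu^k$.

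Under Rule B, $c_k\le\rho\lambda_k$ by induction, since it implies $\rho\lambda_{k+1}\ge2c_k\ge c_{k+1}$. This gives the first assertion, as $(s_i^k)^2\le1/\lambda_k$. Fix $i$, and let $\beta=s_i^k/\pi_i^k\in(0,1]$ and $u=u_i^k$. Multiplying (3.2) by $s_i^k$ gives $G(\nu_i^k)=u$, where

$$G(\nu)=\frac{\beta^2\nu}{1+\beta\nu}+(1-\beta^2)\nu=\nu-\frac{\beta^3\nu^2}{1+\beta\nu}$$

is increasing for $\nu>-1/\beta$. Since $|u|\le0.01$, we have $G(u)\le u\le G(u+2u^2)$. Hence $|\nu^k-u^k|\le2|u^k|^2\le9K\theta^2$. Finally, $q_i^k=1+\beta\nu_i^k$ and $\lambda_k\le\lambda_{k+1}\le2\lambda_k$ give the remaining bounds. □

The accuracy conditions do not require smoothness of $f$ or $g$.

**Lemma 3.3.** *Under Rule A with $\eta=0$ and $\chi=\phi'$, suppose each $x^{k+1}$ minimizes $c_kf+P_k$. Then (3.4)–(3.5) hold with $y^k=\pi^k$.*

*Proof.* Suppose $x^k$ minimizes $L(\cdot,\pi^k)$. The function $\Psi(v)=\sum_i(\phi(v_i)-v_i)$ is convex, and lies between $0.49|v|^2$ and $0.51|v|^2$ for $|v|\le3\theta$. Since $c_kf+P_k=c_kL(\cdot,\pi^k)+\Psi(c_k\pi^kg)$, we get $\Psi(u^k)\le\Psi(t^k)\le0.51\theta^2$. Convexity of $\Psi$ then forces (3.4).

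For $x\in\operatorname{dom}f$, evaluate $c_kf+P_k$ at $x^{k+1}+\tau(x-x^{k+1})$, and bound $f$ and $g$ by their chords. Differentiating this upper bound at $\tau=0$ gives $L(x,\pi^{k+1})\ge L(x^{k+1},\pi^{k+1})$. □

In the rest of §3 and in §§4–6 we assume (3.4)–(3.5) for all $k$. Progress is measured by

$$w_k=L(x^k,\pi^k)-\theta^2/c_k,\qquad\delta_k=d_*-w_k.$$

**Lemma 3.4.** *For all $k$, we have $w_k\le d(y^k)$, $c_k/c_{k+1}\le3.03$ and*

$$w_{k+1}-w_k\ge\theta^2/(3c_k).\tag{3.7}$$

*Consequently $0<\delta_{k+1}<\delta_k\le\Gamma$ and $1/c_k\le3\delta_k/\theta^2$.*

*Proof.* The first claim follows from (3.5). Let $r=|u^k|/\theta\le3$. By (3.3) and (3.6), $c_k/c_{k+1}\le\max\{0.5,1.01r\}$. Using $L(x^{k+1},y^k)\ge d(y^k)$ and (3.5)–(3.6),

$$c_k[L(x^{k+1},\pi^{k+1})-L(x^k,\pi^k)]\ge\Big\langle\nu^k-\frac{y^k-\pi^k}{s^k},u^k\Big\rangle-\frac{\theta^2}{10}\ge\theta^2(r^2-0.06r-0.1).$$

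Hence

$$c_k(w_{k+1}-w_k)/\theta^2\ge r^2-0.06r+0.9-\max\{0.5,1.01r\}\ge1/3.$$

The consequences follow from $w_k\le d_*$ and $w_1=d(\pi^1)-\theta|\pi^1g(x^1)|$. □

**Lemma 3.5.** *Let $\Delta_k=v-w_k$ for some $v\in\mathbb R$, and let $j,N\ge1$. If $\Delta_{j+N}>0$ and $\sum_{k=j}^{j+N-1}c_k\Delta_{k+1}\le E$, then*

$$\ln(\Delta_j/\Delta_{j+N})\ge N^2/(N+3E/\theta^2).$$

*Proof.* Let $\tau_k=1-\Delta_{k+1}/\Delta_k$. By (3.7), $1/\tau_k\le1+3c_k\Delta_{k+1}/\theta^2$. Now use $\ln(\Delta_k/\Delta_{k+1})\ge\tau_k$ and $\sum\tau_k\cdot\sum1/\tau_k\ge N^2$. □

## 4 Convergence of the multiplier method

This section treats Rule A. Whatever $\phi$ is, we work with the Bregman distance of Burg's entropy. For a comparison point $z>0$, let

$$D(z,\pi)=\sum_i\Big(\frac{z_i}{\pi_i}-1-\ln\frac{z_i}{\pi_i}\Big),\qquad D_k=D(z,\pi^k),\qquad B_k=\sum_i\ln\frac{\pi_i^k}{z_i}.$$

By definition and (3.6),

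$$B_k\le D_k+m,\qquad B_{k+1}\le B_k+4\theta\sqrt m.\tag{4.1}$$

**Lemma 4.1.** *For all $z>0$ and all $k$,*

$$c_k[L(x^{k+1},z)-w_{k+1}]\le(1+\zeta)D_k-(1+\eta)D_{k+1}+\eta B_{k+1}+40K\theta^2.\tag{4.2}$$

*Proof.* Write $u=u^k$, $r=z/\pi^k$ and $\tilde\pi=\pi^k\chi(u)$. The left side of (4.2) is $\langle r-\mathbf 1-\nu^k,u\rangle+\theta^2c_k/c_{k+1}$. Also

$$D(z,\tilde\pi)-D_k=-\langle r,u\rangle+\sum_ir_i\omega(u_i)+\sum_i\ln\chi(u_i).$$

So the left side of (4.2) equals

$$D_k-D(z,\tilde\pi)+\sum_ir_i\omega(u_i)+\sum_i[\ln\chi(u_i)-u_i]-\langle\nu^k,u\rangle+\theta^2c_k/c_{k+1}.$$

Since $r_i\le2(r_i-1-\ln r_i)+2$, Lemma 2.3 bounds the first sum by $\zeta D_k+3.2K|u|^2$. The second sum is at most $K|u|^2$. The last two terms are at most $0.03\theta^2$ and $3.03\theta^2$. Together these four terms are at most $\zeta D_k+40K\theta^2$. Finally, $\tilde\pi=\pi^{k+1}/(1+\eta)$ gives

$$D(z,\tilde\pi)=D_{k+1}+\eta\sum_iz_i/\pi_i^{k+1}-m\ln(1+\eta)\ge D_{k+1}+\eta(D_{k+1}-B_{k+1}).\qquad\square$$

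**Theorem 4.2.** *Under Rule A with $\eta=0$, suppose $N\ge1$ and $\zeta N\le1$. Then for every $z>0$,*

$$d(z)-w_{N+1}\le\Gamma\exp\Big(-\frac{N^2}{9D(z,\pi^1)/\theta^2+361KN}\Big).\tag{4.3}$$

*Proof.* Let $\Delta_k=d(z)-w_k$. We may suppose $\Delta_{N+1}>0$. Multiply (4.2) by $(1+\zeta)^{-k}\in[1/3,1]$ and sum over $k=1{:}N$. The distances telescope, and $L(x^{k+1},z)\ge d(z)$, so

$$\sum_{k=1}^Nc_k\Delta_{k+1}\le3(D_1+40KN\theta^2).$$

Apply Lemma 3.5 and $\Delta_1\le\Gamma$. □

If $\pi^*$ exists and $\Lambda\ge0$, let $z=(1-e^{-\Lambda})\pi^*+e^{-\Lambda}\pi^1$. Concavity of $d$ and $1-e^{-\Lambda}\le\Lambda$ give

$$d(z)\ge d_*-\Gamma e^{-\Lambda},\qquad B_1\le m\Lambda,\qquad D_1\le\mu\Lambda.\tag{4.4}$$

**Corollary 4.3.** *If in addition $\pi^*$ exists, then $\delta_{N+1}\le2\Gamma\exp(-\theta N/(4\sqrt\mu))$.*

*Proof.* Use (4.4) with $\Lambda=\theta N/(4\sqrt\mu)$. Since $361K\le1/\theta$, the denominator in (4.3) is at most $4\sqrt\mu N/\theta$. □

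**Remark 4.4** (warm starts). Suppose $\zeta=\eta=0$, $0<\epsilon<\Gamma$, and $d(z)\ge d_*-\epsilon$ for some $z>0$. Let $\Lambda=\ln(\Gamma/\epsilon)$. By (4.3), $\delta_{N+1}\le2\epsilon$ once

$$N\ge361K\Lambda+3\theta^{-1}\sqrt{D(z,\pi^1)\Lambda}.$$

This count involves neither $m$ nor $n$. A constraint with $\pi_i^1=z_i$ contributes nothing to $D(z,\pi^1)$.

Primal solutions are recovered by averaging, as in [TsB93] and [Kiw95, (8.6)]. Let

$$\check x^{N+1}=\sum_{k=1}^N\gamma_kc_kx^{k+1}\Big/\sum_{k=1}^N\gamma_kc_k,\tag{4.5}$$

where $\gamma_k=(1+\eta)^k(1+\zeta)^{-k}$ under Rule A and $\gamma_k=1$ under Rule B.

**Lemma 4.5.** *Under Rule A, if $\zeta N\le1$, then $\operatorname{err}(\check x^{N+1})\le9\sqrt m\,N\theta^{-2}\delta_N$.*

*Proof.* Both $1+\eta$ and $\gamma_1,\dots,\gamma_N$ are at most $3\gamma_N$, and the denominator in (4.5) is at least $\gamma_Nc_N$. From $1/\chi(u_i^k)\le1+\zeta-u_i^k$ we get

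$$c_kg(x^{k+1})\le(1+\zeta)/\pi^k-(1+\eta)/\pi^{k+1}.\tag{4.6}$$

Multiply by $\gamma_k$, sum, and use convexity to obtain $\pi_i^1g_i(\check x^{N+1})\le3/c_N$. Next,

$$c_k[f(x^{k+1})-w_{k+1}]=\frac{c_k}{c_{k+1}}\Big(\theta^2-\sum_it_i^{k+1}\Big)\le\sqrt m.$$

Since $w_{k+1}\le d_*$, averaging gives $f(\check x^{N+1})-d_*\le3\sqrt mN/c_N$. Finally, $1/c_N\le3\delta_N/\theta^2$ by Lemma 3.4. □

## 5 Convergence from small starting multipliers

The rate in Corollary 4.3 deteriorates when $\pi^1$ badly underestimates $\pi^*$. A positive $\eta$ removes this dependence from the exponent.

**Theorem 5.1.** *Under Rule A with $\zeta=0$ and $\eta=\theta^2/\sqrt m$, suppose $\pi^*$ exists. Then for all integers $l\ge0$,*

$$\delta_{2l+1}\le3(\mu/m)^2\,\Gamma\exp(-\theta^2l/\sqrt m).$$

*Proof.* Let $\Lambda=\eta l$. Since $\delta_{2l+1}\le\Gamma$, we may suppose $\Lambda\ge\max\{1,2\ln(\mu/m)\}$. Take $z$ as in (4.4) and let $\Delta_k=d(z)-w_k$. It suffices to show that $\Delta_{2l+1}\le\Gamma e^{-\Lambda}$, so suppose $\Delta_{2l+1}>0$.

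For $k\le l$, (4.1), (4.2) and (4.4) give $(1+\eta)D_{k+1}\le D_k+\eta G$, where

$$G=m\Lambda+4\theta\sqrt m\,l+40K\sqrt m.$$

Therefore $D_{l+1}\le G+(1+\eta)^{-l}D_1$. Since $(1+\eta)^{-l}\le e^{-\Lambda/2}\le m/\mu$, this yields

$$D_{l+1}\le41Km\Lambda+4\theta\sqrt m\,l\le5\theta\sqrt m\,l.$$

For $l<k\le2l$, (4.1) and (4.2) give

$$c_k\Delta_{k+1}\le D_k-D_{k+1}+\eta m+40K\theta^2\le D_k-D_{k+1}+\theta\sqrt m.$$

Lemma 3.5 applies to these $l$ steps with $E=6\theta\sqrt m\,l$. It shows that $\ln(\Delta_{l+1}/\Delta_{2l+1})\ge\theta l/(19\sqrt m)\ge\Lambda$. □

## 6 Bounded penalty coefficients

By Lemma 3.4, $c_k\to\infty$ as $\delta_k\to0$. Under Rule A, a multiplier that stays away from zero therefore has an unbounded penalty coefficient. Rule B caps all coefficients at $\rho$. We show that it retains the square-root rate under an error bound.

**Assumption 6.1.** The set $Z=\operatorname{Arg\,max}_{\pi\ge0}d$ is a nonempty polyhedron. For some $\alpha>0$, we have $\alpha\operatorname{dist}(y,Z)^2\le d_*-d(y)$ for all $y\ge0$ with $d(y)\ge d_*-\Gamma$.

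Since $Z$ need not be a singleton, we let the comparison point move. For $\pi>0$ and $\lambda>0$, define

$$U(\pi,\lambda)=\min_{z\in Z}\Big\{\sum_iz_i/\pi_i+\frac\lambda2|z-\pi|^2\Big\}\ge0.\tag{6.1}$$

The following lemma is proved in the Appendix.

**Lemma 6.2.** *There is a constant $H$, depending only on $Z$, with this property. If $z$ attains the minimum in (6.1), $0\le y\le2\pi$ and $\lambda|y-\pi|^2\le1$, then*

$$\tfrac12|z-\pi|^2\le7m/\lambda+H\operatorname{dist}(y,Z)^2.$$

*If $Z$ is a singleton, one may take $H=1$.*

**Theorem 6.3.** *Suppose Assumption 6.1 holds and Rule B is used with*

$$\rho\ge\bar\rho:=\max\{2H/\alpha,\ c_1(|\pi^*|^2+|\pi^1|^2)\}.$$

*Then all penalty coefficients are at most $\rho$, and for every $N\ge1$,*

$$\delta_{N+1}\le\frac{44m}\theta\,\Gamma\exp\Big(-\frac{\theta N}{52\sqrt\mu}\Big),\qquad\operatorname{err}(\check x^{N+1})\le\sqrt m\,N^2\theta^{-2}\sqrt{\Gamma\delta_N}.$$

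*Proof.* The first assertion is in Lemma 3.2. Take the inner product of (3.2) with $z-\pi^{k+1}$, and use $\theta^2c_k/c_{k+1}-\sum_i(q_i^k-1)\le4\theta\sqrt m$. For all $z\ge0$, this gives

$$c_k[L(x^{k+1},z)-w_{k+1}]\le\Big\langle z,\frac1{\pi^k}-\frac1{\pi^{k+1}}\Big\rangle+\lambda_k\langle z-\pi^{k+1},\pi^{k+1}-\pi^k\rangle+4\theta\sqrt m.\tag{6.2}$$

The second inner product is at most $\frac12|z-\pi^k|^2-\frac12|z-\pi^{k+1}|^2$. Choosing the $z$ that attains $U(\pi^k,\lambda_k)$, we obtain

$$c_k\delta_{k+1}\le U(\pi^k,\lambda_k)-U(\pi^{k+1},\lambda_k)+4\theta\sqrt m.\tag{6.3}$$

Lemma 6.2 applies to $(\pi^{k+1},\lambda_k,y^{k+1})$, by (3.5) and $\lambda_k(s_i^{k+1})^2\le1$. Lemma 3.4 and Assumption 6.1 give $\operatorname{dist}(y^{k+1},Z)^2\le\delta_{k+1}/\alpha$. Hence

$$U(\pi^{k+1},\lambda_{k+1})-U(\pi^{k+1},\lambda_k)\le(\lambda_{k+1}-\lambda_k)\Big(\frac{7m}{\lambda_k}+\frac{H\delta_{k+1}}\alpha\Big)\le11m\ln\frac{\lambda_{k+1}}{\lambda_k}+\frac{c_k\delta_{k+1}}2,\tag{6.4}$$

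where we used $\lambda_{k+1}\le2\lambda_k$ and $\rho\ge2H/\alpha$.

Let $S=\sum_{k=1}^Nc_k$ and $E=\sum_{k=1}^Nc_k\delta_{k+1}$. Taking $z=\pi^*$ in (6.1) shows that $U(\pi^1,\lambda_1)\le\mu$. Summing (6.3)–(6.4) therefore yields

$$E\le2\mu+8\theta\sqrt mN+22m\ln(1+S/c_1).$$

Put $\Lambda=\ln(44m\Gamma/(\theta\delta_{N+1}))\ge4$. Since $S\le E/\delta_{N+1}$ and $1/c_1\le\Gamma/\theta$,

$$1+S/c_1\le e^\Lambda\big(1+E/(44m)\big).$$

Thus $22m\ln(1+S/c_1)\le22m\Lambda+E/2$, and so $E\le16\theta\sqrt\mu N+45\mu\Lambda$. By Lemma 3.5, $N^2\le\Lambda(N+3E/\theta^2)$. For $X=\theta N/(\sqrt\mu\Lambda)$ this implies $X^2\le49X+135$. Hence $X\le52$, which is the dual bound.

For the primal bound, (3.6) gives $|\pi^{k+1}-\pi^k|\le4\theta/\sqrt{\lambda_k}$. Since $\sqrt{\lambda_1}|\pi^1|\le1$, we have $\sqrt{\lambda_1}|\pi^j|\le2N$ for $j\le N+1$. With $\lambda_k/\lambda_1\le2S/c_1$, this gives

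$$\lambda_k|\pi^j|\,|\pi^{k+1}-\pi^k|\le12\theta N\sqrt{S/c_1}\qquad(k\le N,\ j\le N+1).$$

Now sum (6.2) with $z=0$, and sum the $i$th component of (3.2) multiplied by $\pi_i^1$. By convexity and $S\ge c_1$,

$$S\operatorname{err}(\check x^{N+1})\le2\sqrt mN^2\sqrt{S/c_1}.$$

Finally, use $1/c_1\le\Gamma/\theta$ and $1/S\le1/c_N\le3\delta_N/\theta^2$. □

**Example 6.4.** Let $f$ be strictly convex quadratic, $g$ affine and (1.1) feasible. Then $\pi^*$ exists, and $-d$ is quadratic on $\mathbb R^m_+$ with Hessian $W\succeq0$. For $y\ge0$,

$$d_*-d(y)=\tfrac12\langle W(y-\pi^*),y-\pi^*\rangle+\langle-\nabla d(\pi^*),y-\pi^*\rangle,$$

and both terms are nonnegative. So $Z$ is cut out of $\mathbb R^m_+$ by $W(y-\pi^*)=0$ and $\langle\nabla d(\pi^*),y-\pi^*\rangle=0$. By Hoffman's bound (see the Appendix), $\operatorname{dist}(y,Z)$ is at most a constant times $\sqrt{d_*-d(y)}+d_*-d(y)$. Thus Assumption 6.1 holds without any nondegeneracy condition.

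## 7 One Newton step per update

We now drop (3.4)–(3.5) as hypotheses and prove them for a single Newton step.

**Assumption 7.1.** Each $g_i$ is quadratic with Hessian $Q_i\succeq0$. Either $f$ is quadratic, or there is no nonzero direction along which all $g_i$ are constant.

The step is $x^{k+1}=x^k+p^k$, where

$$p^k\in\operatorname{Arg\,min}_p\Big\{c_kf(x^k+p)+\langle\nabla P_k(x^k),p\rangle+\tfrac12\langle\nabla^2P_k(x^k)p,p\rangle\Big\}.\tag{7.1}$$

For quadratic $f$, this is the full Newton step for $c_kf+P_k$.

**Lemma 7.2.** *Under Assumption 7.1 and either rule, the steps (7.1) exist, and (3.4)–(3.5) hold for all $k$.*

*Proof.* At iteration $k$, define

$$a_i(v)=c_ks_i^k\langle\nabla g_i(x^k),v\rangle,\qquad b_i(v,v')=c_k\pi_i^k\langle Q_iv,v'\rangle,\qquad\|v\|_k^2=|a(v)|^2+\sum_ib_i(v,v).$$

Then $\sum_i|b_i(v,v')|\le\|v\|_k\|v'\|_k$. We show by induction that some $\xi^k\in\partial f(x^k)$ satisfies

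$$|R_k(v)|\le\frac\theta{20}\|v\|_k\ \ \forall v,\qquad\text{where }R_k(v)=c_k\Big\langle\xi^k+\sum_i\pi_i^k\nabla g_i(x^k),v\Big\rangle.\tag{7.2}$$

By Assumption 3.1, we may take $R_1=0$. Suppose (7.2) holds at $k$, and omit the index $k$ where possible.

(i) *Condition (3.5).* By (7.2), there is $\bar v$ with $\|\bar v\|\le\theta/20$ and

$$R(v)=\langle a(\bar v),a(v)\rangle+\sum_ib_i(\bar v,v).$$

Let $y=\pi-s\,a(\bar v)\ge\pi/2$. For all $v$,

$$c[L(x+v,y)-L(x,y)]\ge\sum_ib_i(\bar v,v)+\tfrac14\sum_ib_i(v,v)\ge-\|\bar v\|^2.$$

Also $c[L(x,\pi)-L(x,y)]=\langle a(\bar v),t\rangle\le\theta^2/20$. These two bounds give (3.5).

(ii) *The step and condition (3.4).* Put $\beta=s/\pi$ and $\kappa=\phi'(t)-\mathbf 1$, so that $|\kappa|\le1.01\theta$. Differentiating (3.1) gives

$$\langle c\xi+\nabla P,v\rangle=R(v)+\langle\kappa,a(v)\rangle,\qquad\langle\nabla^2P\,p,v\rangle=\langle\mathbf 1+\beta\kappa,b(p,v)\rangle+\langle\phi''(t)a(p),a(v)\rangle.\tag{7.3}$$

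Hence $|\langle c\xi+\nabla P,p\rangle|\le1.06\theta\|p\|$ and $\langle\nabla^2P\,p,p\rangle\ge0.99\|p\|^2$. So the objective of (7.1) is bounded below. By Assumption 7.1, it is either quadratic or closed and coercive, so it has a minimizer $p$.

There is $\xi^{k+1}\in\partial f(x+p)$ with $c\xi^{k+1}+\nabla P+\nabla^2P\,p=0$. Since $\langle\xi^{k+1}-\xi,p\rangle\ge0$, we get $0.99\|p\|^2\le1.06\theta\|p\|$, and so $\|p\|\le1.1\theta$. Now

$$u=t+a(p)+\tfrac12\beta\,b(p,p)\tag{7.4}$$

gives (3.4). Therefore (3.6) holds at iteration $k$.

(iii) *The new residual.* Let $\sigma=c_{k+1}/c_k\le2$. From (7.3), the equation for $\xi^{k+1}$ and $\pi^{k+1}=\pi+s\nu$,

$$R_{k+1}(v)/\sigma=\langle h,a(v)\rangle+\langle\beta(\nu-\kappa),b(p,v)\rangle,\qquad h:=\nu-\kappa-\phi''(t)a(p).$$

By (7.4),

$$h=(\nu-u)+\tfrac12\beta\,b(p,p)-(\kappa-t)-(\phi''(t)-\mathbf 1)a(p).$$

Thus $|h|\le(10K+0.61+0.5K+1.1K)\theta^2\le12K\theta^2$, and hence $|\nu-\kappa|\le1.2\theta$. It follows that $|R_{k+1}(v)|\le13K\theta^2\sigma\|v\|$. On the other hand,

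$$\|v\|_{k+1}^2=\sigma^2\Big|\frac{s^{k+1}}s\big(a(v)+\beta\,b(p,v)\big)\Big|^2+\sigma\sum_iq_ib_i(v,v).$$

By (3.6) and the triangle inequality, $\|v\|_{k+1}\ge0.49\min\{\sigma,\sqrt\sigma\}\|v\|$. Therefore

$$|R_{k+1}(v)|\le38K\theta^2\|v\|_{k+1}\le(\theta/20)\|v\|_{k+1}.\qquad\square$$

We can now state the main result.

**Theorem 7.3.** *Suppose Assumptions 3.1 and 7.1 hold, $\pi^*$ exists and $\phi\in\Phi_K$. Run $N$ iterations, each consisting of one step (7.1), one multiplier update and (3.3). Let $0<\epsilon\le\Gamma$ and $\ell_\epsilon=\ln(2\mu\Gamma/\epsilon)$. There is a constant $C$, depending only on $K$, such that*

$$f(\check x^{N+1})\le f_*+\epsilon,\qquad\pi_i^1g_i(\check x^{N+1})\le\epsilon,\quad i=1{:}m,$$

*in each of the following cases.*

*(a) Rule A with $\chi=\phi'$, $\eta=0$, $\theta=\theta_0/\sqrt N$, and $N\ge C\mu\ell_\epsilon^2$.*

*(b) Rule A with $\chi(t)=1/(1-t)$, $\eta=0$, $\theta=\theta_0$, and $N\ge C\sqrt\mu\,\ell_\epsilon$.*

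*(c) Rule A with $\chi(t)=1/(1-t)$, $\eta=\theta_0^2/\sqrt m$, $\theta=\theta_0$, and $N\ge C\sqrt m\,\ell_\epsilon$.*

*(d) Rule B under Assumption 6.1, with $\rho\ge\bar\rho$, $\theta=\theta_0$, and $N\ge C\sqrt\mu\,\ell_\epsilon$. Here all penalty coefficients are at most $\rho$, and $\bar\rho$ does not depend on $\epsilon$ or $N$.*

*Proof.* By Lemma 7.2, the results of §§3–6 apply. In (a), Lemma 2.3 gives $\zeta N\le30K\theta_0^2\le1$. In (b) and (c), $\zeta=0$.

Let $X=\sqrt{N/\mu}$ in (a), $X=N/\sqrt\mu$ in (b) and (d), and $X=N/\sqrt m$ in (c). Bound $\delta_N$ by Corollary 4.3 in (a) and (b), by Theorem 5.1 with $l=\lfloor(N-1)/2\rfloor$ in (c), and by Theorem 6.3 in (d). Lemma 4.5 or Theorem 6.3 then gives

$$\operatorname{err}(\check x^{N+1})\le C'\mu^3(1+X)^4e^{-X/C'}\Gamma,$$

with $C'$ depending only on $K$. This is at most $\epsilon$ once $X$ exceeds a sufficiently large multiple of $\ell_\epsilon$. □

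Part (a) covers every method in Examples 2.2. Part (b) with $\phi(t)=-\ln(1-t)$ is iteration (1.2).

**Remark 7.4.** For quadratic $f$ with Hessian $Q_0$, the point $x^1$ exists for every $\pi^1>0$ if $Q_0+\sum_iQ_i\succ0$, and costs one linear system. This can be arranged by adding a constraint $|x|^2\le R^2$ that some solution satisfies.

For a solvable linear program with integer data of bit length $\mathsf L$, some $R=2^{O(\mathsf L)}$ bounds a primal and a dual solution. With this extra constraint and $\pi^1=R\mathbf 1$, we have $\mu=O(m)$ and $\Gamma\le2^{O(\mathsf L)}$. Accuracy $2^{-O(\mathsf L)}$ then takes $O(m\mathsf L^2)$ steps in (a) and $O(\sqrt m\,\mathsf L)$ steps in (b).

**Remark 7.5.** In Example 6.4, let $A$ be the Jacobian of $g$. Every Newton matrix in case (d), divided by $c_k$, lies between $Q_0$ and $Q_0+1.01\rho A^TA$. So the square-root bound holds with condition numbers bounded independently of $\epsilon$.

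## 8 Additional aspects

Rule A extends to matrix constraints. Let $g(x)$ be a block-diagonal symmetric matrix of order $m$. Each block is either a scalar convex quadratic or an affine matrix function, and the constraint is $g(x)\preceq0$. The multipliers $\pi^k$ are positive definite, with the same block structure.

For a multiplier $\pi$ and a symmetric matrix $v$, read $\pi v$ as $\pi^{1/2}v\pi^{1/2}$, and $v/\pi$ as $\pi^{-1/2}v\pi^{-1/2}$. Scalar functions act on eigenvalues, sums over $i$ become traces, and $\mathbf 1$ is the identity. We use the Frobenius norm and the semidefinite order.

**Theorem 8.1.** *With these conventions, Theorem 4.2 and parts (a)–(c) of Theorem 7.3 hold for the steps (7.1). The feasibility conclusion reads $g(\check x^{N+1})\preceq\epsilon(\pi^1)^{-1}$.*

*Proof.* The matrices $q^k=(1+\eta)\chi(u^k)$, $\nu^k=q^k-\mathbf 1$ and $u^k$ have a common eigenbasis. So the first two estimates in (3.6) are unchanged. Estimates (4.1) and (4.4) involve only traces and determinants. Also $c_k\langle z,g(x^{k+1})\rangle=\langle z/\pi^k,u^k\rangle$ still holds. Commutativity is used in four other places.

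(i) For symmetric $v$ and $V=\pi^kv$, we have $|\pi^{k+1}v|^2=\operatorname{tr}(q^kVq^kV)$, with ordinary products inside the trace. Hence $0.99|V|\le|\pi^{k+1}v|\le1.01|V|$. This replaces the bounds on $s^{k+1}/s^k$ in Lemmas 3.4 and 7.2.

(ii) In Lemma 4.1, let $r_i$ be the diagonal entries of $z/\pi^k$ in an eigenbasis of $u^k$. The identities there persist. Hadamard's inequality $\det(z/\pi^k)\le\prod_ir_i$ gives $\sum_i(r_i-1-\ln r_i)\le D_k$, which is what the estimate needs.

(iii) Inequality (4.6) follows from $\chi(u^k)^{-1}\preceq(1+\zeta)\mathbf 1-u^k$ by congruence. It may be averaged because $g$ is convex in the semidefinite order.

(iv) In Lemma 7.2, $b$ vanishes on the affine blocks. On these blocks, $\phi''(t)a(p)$ is replaced by the derivative of the matrix function $\phi'$ at $t$ along $a(p)$. In an eigenbasis of $t$, this derivative multiplies each entry of $a(p)$ by a divided difference of $\phi'$ [Bha97, Thm V.3.3]. Each such factor lies within $K\theta$ of $1$, which is the only property of $\phi''(t)$ used. □

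**Remark 8.2.** The exponent in Corollary 4.3 is sharp up to the factor $4$. Take $n=1$, $f=x^2/2$, $g_i=x^2/2-1$, $\pi^1=\mathbf 1$ and the logarithmic update. Then $\mu=m$, $x^k=0$, and $\delta_k\ge\sum_i\pi_i^k=m(1+\theta/\sqrt m)^{1-k}$.

**Remark 8.3.** Our bounds count short steps in exact arithmetic, and the constants are not meant for practice. Except for the logarithmic barrier, the methods of Examples 2.2 use a separate parameter for each constraint; we claim nothing for a common parameter. The threshold $\bar\rho$ depends on the problem, and our bound on $H$ can be exponential in $m$ when $Z$ is not a singleton. For general convex constraints, §§4–6 bound the number of updates but not the cost of meeting (3.4)–(3.5).

## A Appendix

We use Hoffman's bound [Hof52]. For each matrix $A$ there is a constant $H_0$ such that, whenever $\{z:Az\le b\}$ is nonempty, its distance from any $\bar z$ is at most $H_0|\max\{A\bar z-b,0\}|$.

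*Proof of Lemma 6.2.* If $Z=\{z\}$, use $\frac12|z-\pi|^2\le|z-y|^2+|y-\pi|^2$.

In general, consider the inequalities defining $Z$ together with upper bounds on the coordinates in a set $I$. Let $H_0\ge1$ be a Hoffman constant valid for every $I$. Put $\tau_j=(2H_0\sqrt m)^{-j}$. Among the $m+1$ intervals $(\tau_{j+1},\tau_j]$, $j=0{:}m$, one contains none of the numbers $\sqrt\lambda\pi_i$. Fix such a $j$, and let $I=\{i:\sqrt\lambda\pi_i\le\tau_{j+1}\}$.

Let $\bar z$ be the projection of $y$ on $Z$, and $\Delta=|\bar z-y|$. The set $\{z'\in Z:z'_I\le z_I\}$ contains $z$. So it contains a point $z'$ with

$$|z'-\bar z|\le H_0|\bar z_I|\le H_0\big(\Delta+2\sqrt m\,\tau_{j+1}/\sqrt\lambda\big).$$

Hence $r:=\sqrt\lambda|z'-y|\le2H_0\sqrt\lambda\Delta+\tau_j$.

Compare $z$ with $z'$ in (6.1). Using $z\ge0$, $z'_I\le z_I$, $y\le2\pi$, and $\sqrt\lambda\pi_i>\tau_j$ for $i\notin I$, we get

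$$\frac\lambda2|z-\pi|^2\le\sum_{i\notin I}\frac{z_i'}{\pi_i}+\frac\lambda2|z'-\pi|^2\le2m+\frac{\sqrt m\,r}{\tau_j}+r^2+1\le\frac{7m}2+\frac{3r^2}{2\tau_j^2}.$$

Since $r^2/\tau_j^2\le2+8H_0^2\lambda\Delta^2/\tau_m^2$, the assertion holds with $H=12H_0^2/\tau_m^2$. □
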